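\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\one}{\boldsymbol 1}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{Counting with a fixed number of states:\\ sharp asymptotics for moving windows and the coin problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent machine with only a few states cannot hold a count, but it can still learn something about one. We determine how much, with the leading constant, for every fixed number $K\ge3$ of states, when the machine knows the time. Suppose that any $n$ consecutive input bits are independent and fair. As $n\to\infty$, the largest reduction in the mean-square error of the length-$n$ window count that can be sustained at every query time is asymptotic to
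\[
\frac1{4\log^22}\left(\frac{\log n}{K-2}\right)^{2K-4}.
\]
Feng and Meng reached order $(\log n)^{2h}$ with $4h+2$ states; the optimum for that many states has order $(\log n)^{8h}$. A machine that answers only once obeys the same asymptotic, so keeping the estimate current is free to first order. The method also gives the limiting error curve of the constant-width coin problem, for which the order of the critical bias was known. For $n$ independent signs with mean $\pm\tau\log2\,((K-2)/\log n)^{K-2}$, the two cases being equally likely, the least error probability of a clocked $K$-state test tends to $1/(1+e^{2\tau})$. The converses allow randomized updates, and one deterministic machine attains all the bounds.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A recurrent model that tracks a statistic of its recent input has two jobs. It must build an estimate from symbols that it sees once, and it must revise the estimate as old symbols cease to matter. Feng and Meng~\cite{fm} measured these costs for the number of ones among the last $n$ bits. Their source has independent fair bits within each window, so a constant guess has mean-square error $n/4$. Removing a fixed fraction of this error takes order $\log n$ bits of memory.

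They also observed that bounded memory is far from useless if the machine knows the time. Call the amount by which an estimator beats $n/4$, at its worst query time, its \emph{gain}. Two states gain almost $1/2$, six states gain about $(\log_2n)^2/(4(e-1))$, and $4h+2$ states gain order $(\log n)^{2h}$~\cite[Section~5.4]{fm}. Only the first of these comes with a matching converse. The other two double the number of states in order to hold an old answer while a new one is computed.

This paper finds the optimal gain for each fixed number of states. The doubling turns out to be unnecessary, and every state beyond the second multiplies the gain by order $\log^2n$. The main work is a converse that is sharp in the leading constant.

\subsection{Main results}

Logarithms are natural unless a base is shown. Put
\begin{equation}\label{eq:B}
B_0(n)=\frac1{\log2},\qquad
B_j(n)=\frac1{\log2}\left(\frac{\log n}{j}\right)^{j},\quad j\ge1.
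\end{equation}
Fix $K\ge3$ and allow the updates to depend on time. For every source whose length-$n$ windows consist of independent fair bits, the optimal gain with $K$ states is
\begin{equation}\label{eq:intro-gain}
\left(\tfrac14+o(1)\right)B_{K-2}(n)^2,\qquad n\to\infty
\end{equation}
(Theorem~\ref{thm:gain}). The converse applies already to the first query, before any bit has left the window. Three states gain $(1/4+o(1))(\log_2n)^2$, which exceeds the six-state gain of~\cite{fm}. The memory needed for that gain, placed there between two and three bits, is therefore two bits for large $n$ (Corollary~\ref{cor:states}).

The same scale governs testing. Suppose that $n$ independent signs have mean $\theta_n$ or $-\theta_n$, and that $\theta_nB_{K-2}(n)\to\tau\in(0,\infty)$. The largest total-variation distance that a clocked $K$-state machine can put between the two laws of its final state tends to $\tanh\tau$ (Theorem~\ref{thm:test}). The number of states sets the scale of the bias, and the limiting curve is the same for all $K\ge3$. We also obtain the asymptotic maximum of the first-level Fourier mass of width-$K$ read-once branching programs (Corollary~\ref{cor:fourier}).

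\subsection{Relation to previous work}

The window problem, the gain and the two-state bound come from~\cite{fm}. A clocked machine with $K$ states is a read-once branching program of width $K$, and Brody and Verbin~\cite{bv} asked how small a bias such a program can detect. They used AND--OR trees, as in the approximate-majority circuits of O'Donnell and Wimmer~\cite{ow} and Amano~\cite{amano}, to detect a bias of order $(\log n)^{-(K-2)}$.

The closest converse is due to Steinberger~\cite{steinberger}, who proved that this order is optimal for fixed $K$. See also Cohen, Ganor and Raz~\cite{cgr}, and Steinke, Vadhan and Wan~\cite{svw} for the corresponding Fourier bound. These results leave a factor depending on $K$ undetermined. To our knowledge, neither the leading constant nor the limiting curve was known for any $K\ge3$. Our proof does not use their hybrid and restriction arguments. It decomposes trajectories into excursions, and it also controls the rare states that matter for a variance. Bounds of the shape $O((\log s)/j)^j$ appear in Rossman's theorem on the average sensitivity of formulas of size $s$ and depth $j+1$~\cite{rossman}. There the nested structure is given, whereas here it has to be found inside an arbitrary machine.

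When the memory may grow, Braverman, Garg and Woodruff~\cite{bgw} and Braverman, Garg and Zamir~\cite{bgz} determine the number of bits needed for the coin problem up to constant factors. Wu, Wang and Deng~\cite{wwd} study the working memory of streaming mean estimation. A constant factor in bits is a power of the number of states, so that resolution is coarser than the one sought here.

Our construction combines known ingredients. The nested tests are AND--OR trees evaluated as in~\cite{bv}. Changing a decision only after a rare and highly informative event goes back to Cover~\cite{cover} and Hellman and Cover~\cite{hc}. The alternation of two directions, and the coupling that handles dependence between windows, follow the one-bit machine of~\cite[Theorem~C.6]{fm}. In the converse, Lemma~\ref{lem:survivors} returns killed mass to the surviving states, a device from the theory of quasi-stationary distributions~\cite{fkmp}.

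Section~\ref{sec:model} fixes the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:converse} explains the converse. Section~\ref{sec:discussion} discusses their scope. The appendices contain the proofs.

\section{Machines, gain, and advantage}\label{sec:model}

\subsection{Programs and criteria}

A $K$-state \emph{program} reads signs $\xi_1,\xi_2,\ldots\in\{-1,1\}$. It starts from a fixed state $Z_0$ and draws $Z_t$ from a law that depends only on $(t,Z_{t-1},\xi_t)$. Deterministic programs are the machines with a free clock of~\cite{fm}. Under $\Pp_\theta$ the signs are independent with mean $\theta$, and $\Pp=\Pp_0$. Write
\[
L=\log n,\qquad W_t=\xi_1+\cdots+\xi_t,\qquad \mu_t=\E(W_t\mid Z_t).
\]
For a single query at time $n$, define the explained variance and the advantage by
\[
V_K(n)=\sup\E\mu_n^2,\qquad
A_K(n,\theta)=\sup d_{\mathrm{TV}}\bigl(\Pp_\theta(Z_n\in\cdot),\Pp_{-\theta}(Z_n\in\cdot)\bigr),
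\]
with suprema over $K$-state programs. Conditioning on the private coins shows that deterministic programs attain both. Both are nondecreasing in $n$, since a program may idle.

A binary source $(X_t)$ has \emph{fair windows} if any $n$ consecutive bits are independent and fair. Examples are the independent fair stream and the delayed-copy source of~\cite{fm}, with any copying probability. The program reads $\xi_t=2X_t-1$ and estimates $S_t=X_{t-n+1}+\cdots+X_t$ by a function $\widehat S_t$ of $(t,Z_t)$. For a given source, the optimal gain is
\[
\Gamma_K(n)=\sup\inf_{t\ge n}\left\{\frac n4-\E(\widehat S_t-S_t)^2\right\}.
\]
Since $S_n=(n+W_n)/2$, the first query gives
\begin{equation}\label{eq:first-query}
\Gamma_K(n)\le\tfrac14V_K(n).
\end{equation}

\subsection{Conditional means as derivatives}

For an event $A$ determined by the first $t$ steps, the score identity reads
\begin{equation}\label{eq:score}
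\partial_\theta\Pp_\theta(A)\big|_{\theta=0}=\E[W_t;A].
\end{equation}
Thus $V_K(n)$ is the largest Fisher information about $\theta$, at $\theta=0$, that the final state can carry.

Randomized programs let us move estimates away from $\theta=0$. Given $\theta_0$, replace each input by the sign of $\theta_0$ with probability $|\theta_0|$. The modified program has the same states, and at bias $\theta$ it behaves as the original does at bias
\begin{equation}\label{eq:shift}
\theta_0+(1-|\theta_0|)\theta.
\end{equation}
A derivative bound at $0$ that holds for all randomized programs therefore holds at $\theta_0$, with an extra factor $(1-|\theta_0|)^{-1}$.

\section{The optimal use of a few states}\label{sec:results}

\subsection{A three-state example}

Cut time into blocks of length $w$, slightly below $\log_2n$. Two states, $-1$ and $+1$, hold the current answer. An odd-numbered block of all ones changes $-1$ to $+1$, and an even-numbered block of all zeros changes $+1$ to $-1$. The third state records that such a change is still possible in the present block. The clock tells the decoder which change is being attempted, so the old answer remains available throughout.

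The answer is the direction of the latest successful block. With high probability this block lies inside the window, and it shifts the expected count by about $\pm w/2$. The gain is about $w^2/4$ at every time.

\subsection{The sharp gain}

With more states, the test for a constant block is replaced by a nested test. Each level of nesting uses one more state.

\begin{theorem}[Optimal gain]\label{thm:gain}
Fix $K\ge3$. As $n\to\infty$,
\[
V_K(n)=(1+o(1))B_{K-2}(n)^2,\qquad
\Gamma_K(n)=\left(\tfrac14+o(1)\right)B_{K-2}(n)^2,
\]
the second uniformly over sources with fair windows. The upper bounds allow randomized updates. The lower bounds are attained by a deterministic program that depends only on $K$ and $n$.
\end{theorem}

Appendix~\ref{app:construction} gives the program, and Appendices~\ref{app:passages} and~\ref{app:lanes} give the converse. Table~\ref{tab:gain} compares the result with the earlier constructions.

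\begin{table}[ht]
\centering\small
\caption{Gain at every query time as $n\to\infty$, with a free clock and fair windows. The two-state row is due to~\cite{fm}.}
\label{tab:gain}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
States & Gain obtained in~\cite{fm} & Optimal gain\\
\midrule
$2$ & $1/2$ & $1/2$\\
$3$ & & $(\log_2n)^2/4$\\
$6$ & $(\log_2n)^2/(4(e-1))$ & $(\tfrac14\log n)^8/(4\log^22)$\\
$4h+2$ & order $(\log n)^{2h}$ & $(\tfrac1{4h}\log n)^{8h}/(4\log^22)$\\
\bottomrule
\end{tabular}
\end{table}

Two states gain less than $1/2$, so comparing powers and constants gives exact state counts.

\begin{corollary}[Exact state counts]\label{cor:states}
Consider a source with fair windows, and fix $\nu>0$ that is not an even integer. For all large $n$, the least number of states that gains $(\log n)^\nu$ is $2+\lceil\nu/2\rceil$. For all large $n$, the gain of the six-state machine in \cite[Theorem~C.8]{fm} requires exactly three states, and hence exactly two bits.
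\end{corollary}

\subsection{Testing a small bias}

Fisher information describes an infinitesimal bias. The same program remains optimal when the bias is large enough to be detected with a fixed advantage.

\begin{theorem}[Limiting advantage]\label{thm:test}
Fix $K\ge3$, and suppose that $\theta_nB_{K-2}(n)\to\tau\in(0,\infty)$. Then
\[
A_K(n,\theta_n)\longrightarrow\tanh\tau.
\]
Equivalently, under equal priors the least error probability tends to $1/(1+e^{2\tau})$.
\end{theorem}

The limit is the Hellman--Cover value~\cite{hc} for a time-homogeneous two-state test whose observations have extreme likelihood ratios $e^{\pm2\tau}$. In the optimal program, the clock and the other $K-2$ states serve to manufacture such observations.

\begin{corollary}[First-level Fourier mass]\label{cor:fourier}
Fix $K\ge3$. Over functions $f:\{-1,1\}^n\to\{-1,1\}$ computed by deterministic $K$-state programs,
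\[
\max_f\sum_{i=1}^n\bigl|\E[\xi_if(\xi)]\bigr|=(1+o(1))B_{K-2}(n).
\]
\end{corollary}

Indeed, after some inputs are negated the sum equals $\E[W_nf]\le V_K(n)^{1/2}$. The matching example is \eqref{eq:covariance}.

\section{The cost of selecting a trajectory}\label{sec:converse}

A program learns about $W_t$ by sending different inputs along different trajectories. The converse measures how far the conditional mean can be moved when the trajectory is confined to a few states.

In any program, a \emph{corridor} of width $j$ is a sequence $(\mathcal C_u)$ of sets of at most $j$ states. For $z\in\mathcal C_s$ and $z'\in\mathcal C_t$, the \emph{passage} from $(s,z)$ to $(t,z')$ is the event that the program, started from $z$ at time $s$, stays in the corridor and is at $z'$ at time $t$. Its length is $t-s$. Write $Q=Q_{s,t}(z,z')$ for its probability. When $Q>0$, its \emph{drift} $\beta=\beta_{s,t}(z,z')$ is the conditional mean of $W_t-W_s$ given the passage. Let $\alpha_j(n)$ be the least constant such that
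\begin{equation}\label{eq:alpha}
|\beta|\le\alpha_j(n)\log(e/Q)
\end{equation}
for all passages of width $j$ and length at most $n$, in all programs.

\begin{theorem}[Drift per unit of log probability]\label{thm:passage}
One has $\alpha_1(n)\le1/\log2$. For each fixed $j\ge2$, one has $\alpha_j(n)\le(1+o(1))B_{j-1}(n)$.
\end{theorem}

Theorems~\ref{thm:gain} and~\ref{thm:passage} are proved together, by induction on the width. The constant has a simple origin. A passage of duration $e^x$ can be attempted about $e^{L-x}$ times, so it is relevant only if its probability is at least about $e^{-(L-x)}$. In width $j$ its drift is then at most about $(L-x)B_{j-1}(e^x)$, and the arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:amgm}
\max_{0\le x\le L}(L-x)B_{j-1}(e^x)=B_j(n).
\end{equation}
A corridor of width $j+1$ loses mass through such passages. Discarding a small fraction $f$ of the mass, with drift $-B_j(n)$, raises the mean of the rest by about $fB_j(n)$.

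Three steps turn this calculation into a proof. First, attempts may overlap and may begin and end at many times. We therefore replace the probability of a passage by the survival probability of its whole corridor (Lemmas~\ref{lem:attrition} and~\ref{lem:excursions}). Second, the surviving states might have different conditional means. Their differences are those of a program without loss of mass, and are of lower order by induction (Lemma~\ref{lem:survivors}). Third, near the end of an optimal program two states at each time nearly determine opposite answers. New information enters only through crossings between them, and these have only $K-2$ other states to pass through. Each crossing also erases old information, and balancing the two effects gives Theorems~\ref{thm:gain} and~\ref{thm:test}.

\section{Discussion}\label{sec:discussion}

\subsection{Describing, forming, and maintaining}

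One bit chosen after seeing a whole window, its majority, gains order $n$. With a fixed number of states and one pass over the input, the gain falls to a power of $\log n$. Theorem~\ref{thm:gain} shows that asking for an answer at every later time causes no further first-order loss. At fixed mean-square error the situation is reversed: the first count costs only order $\log n$ bits, while expiration forces order $n$ bits for the source of \cite[Theorem~5.1]{fm}.

\subsection{The role of the clock}

The optimal program is periodic, with period $n^{1-1/(K-2)+o(1)}$. If the phase had to be stored, it would cost order $\log\log n$ bits for $K=3$ and order $\log n$ bits for $K\ge4$. The converses hold without a clock as well, but the constructions need it.

\subsection{Open questions}

All limits here keep $K$ fixed, and the converse uses subsequences and gives no rate. It is natural to ask whether $V_K(n)^{1/(2K-4)}$ has order $(\log n)/K$ uniformly for $3\le K\le\log n$. A second question is whether maintenance has a cost in the next term of the expansion, that is, how large $V_K(n)/4-\Gamma_K(n)$ is.

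\section{Conclusion}

With a free clock, fair windows and a fixed number $K\ge3$ of states, the optimal gain is asymptotic to $B_{K-2}(n)^2/4$, for one query or for all of them. An optimal machine keeps a one-bit answer and revises it after rare events, which it detects with the remaining $K-2$ states. It divides the logarithm of the available time equally among those states. The same machine is an asymptotically optimal test of a bias on the scale $1/B_{K-2}(n)$, with advantage $\tanh\tau$.

\appendix

\section{Proofs for the construction}\label{app:construction}

\subsection{Nested moves}

Let $d=K-2$ and $B=B_d(n)$, and name the states $-1,+1,c_1,\ldots,c_d$. For large $n$ put
\[
x=\frac{L-(d+2)\log L}{d},\qquad w=\left\lceil\frac x{\log2}\right\rceil,
\]
and define
\begin{equation}\label{eq:r}
r_1(\theta)=\left(\frac{1+\theta}2\right)^w,\qquad
m_i=\left\lceil\frac{x}{r_i(0)}\right\rceil,\qquad
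r_{i+1}(\theta)=\bigl(1-r_i(-\theta)\bigr)^{m_i}.
\end{equation}
For distinct states $a,b\notin\{c_1,\ldots,c_i\}$, the \emph{move} $M_i^\pm(a,b)$ is the following block of steps. States that are not mentioned stay put.
\begin{itemize}
\item $M_1^\pm(a,b)$: send $a$ to $c_1$. For $w$ steps, return $c_1$ to $a$ if the input differs from $\pm1$. Then send $c_1$ to $b$.
\item $M_{i+1}^\pm(a,b)$: send $a$ to $c_{i+1}$. Perform $m_i$ copies of $M_i^\mp(c_{i+1},a)$. Then send $c_{i+1}$ to $b$.
\end{itemize}
The instructions to send read no input and are composed with the first and last transitions of the block. Say that a move of level one succeeds if all its inputs have the specified sign, and that a higher move succeeds if none of its submoves does. Success depends only on the inputs, and for $M_i^\pm$ it has probability $r_i(\pm\theta)$. By induction, a move started outside $\{c_1,\ldots,c_i\}$ takes $a$ to $b$ when it succeeds, and in all other cases ends where it began.

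From \eqref{eq:r}, each $r_i(0)$ has order $e^{-x}$. A move of level $d$ therefore has length $O(x^de^{(d-1)x})$. Put $r=r_d(0)$. By the choice of $x$, the number $N$ of complete level-$d$ moves in any $n$ consecutive steps satisfies
\begin{equation}\label{eq:many}
Nr\ge cL^2
\end{equation}
for a constant $c>0$. The logarithmic derivatives $h_i=(\log r_i)'$ obey
\[
h_1(\theta)=\frac w{1+\theta},\qquad
h_{i+1}(\theta)=\frac{m_ir_i(-\theta)}{1-r_i(-\theta)}\,h_i(-\theta).
\]
Fix $C$ and restrict to $|\theta|\le CL^{-d}$. Suppose that $h_i=(1+o(1))x^i/\log2$ uniformly on this interval, for some $i<d$. Then $r_i(\theta)=(1+o(1))r_i(0)$, so the same formula holds for $h_{i+1}$. Hence, uniformly on the interval,
\begin{equation}\label{eq:hd}
h_d(\theta)=(1+o(1))B.
\end{equation}

The program starts at $-1$ and alternates $M_d^+(-1,+1)$ with $M_d^-(+1,-1)$ forever. Let $\Lambda_t\in\{-1,+1\}$ be its state at the latest boundary between these moves. Strictly inside $M_d^\pm(a,b)$, the state is $b$ exactly when the move began at $b$. Thus $\Lambda_t$ is a function of $(t,Z_t)$.

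\subsection{The gain at every query time}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:gain}]
Fix $t\ge n$, and let $U=2S_t-n$ be the sum of the signs in the window. Define $\widetilde\Lambda$ by applying the $N$ complete moves in the window to an independent fair sign. A successful move determines its final state whatever its initial sign. So $\widetilde\Lambda=\Lambda_t$ unless all $N$ moves fail, which has probability at most $e^{-cL^2}$ by \eqref{eq:many}. It follows that $\E[U\Lambda_t]=\E[U\widetilde\Lambda]+o(1)$. This uses only the law of the window.

The moves change the mean $m$ of the auxiliary sign to $(1-r)m\pm r$, with alternating signs, so $|m|\le r$ throughout. By \eqref{eq:score}, the covariance between the input sum of a move and the sign just after it is $(1\mp m)rh_d(0)$. Each later move multiplies this covariance by $1-r$. Inputs outside the complete moves are independent of $\widetilde\Lambda$. Summing the geometric series gives
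\begin{equation}\label{eq:covariance}
\E[U\Lambda_t]=(1+O(r))\bigl(1-(1-r)^N\bigr)h_d(0)+o(1)=(1+o(1))B.
\end{equation}
The estimate $\widehat S_t=(n+B\Lambda_t)/2$ has gain $(2B\,\E[U\Lambda_t]-B^2)/4=(1/4+o(1))B^2$, uniformly in $t$ and in the source. The lower bound for $V_K(n)$ follows from \eqref{eq:first-query}.
\end{proof}

\subsection{The advantage}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:test}]
Under $\Pp_{\theta_n}$ the two moves succeed with probabilities $r_\pm=re^{\pm\tau+o(1)}$, by \eqref{eq:hd}. A pair of moves sends the probability $q$ of the state $+1$ to $(q+(1-q)r_+)(1-r_-)$. This map has slope $(1-r_+)(1-r_-)$ and fixed point $r_+/(r_++r_-)+o(1)$. A single move changes $q$ by $O(r)$. By \eqref{eq:many},
\[
\Pp_{\theta_n}(\Lambda_n=1)\longrightarrow\frac{e^\tau}{e^\tau+e^{-\tau}}.
\]
Under $\Pp_{-\theta_n}$ the limit has $-\tau$ in place of $\tau$, and the difference is $\tanh\tau$.
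\end{proof}

\section{Proofs for passages}\label{app:passages}

\subsection{The induction}

Throughout, $n\ge3$ and programs have length at most $n$. A program may be restarted from any time and state, with $W$ measured from that time. Constants depend only on the width unless indicated, and all $o(\cdot)$ terms in this appendix are uniform over programs and corridors. A \emph{killed program} has an absorbing state, reached at the killing time $\zeta$; its other states are \emph{live}. In a program without killing, all states are live. We abbreviate $B_j=B_j(n)$.

For $j\ge1$ consider the statements
\[
(\mathrm P_j):\ \text{Theorem~\ref{thm:passage} holds for widths }1,\ldots,j;
\qquad
(\mathrm V_j):\ V_{j+1}(n)=O(L^{2j-2}).
\]
This appendix shows that $(\mathrm P_j)$ and $(\mathrm V_j)$ imply $(\mathrm P_{j+1})$. Appendix~\ref{app:variance} shows that $(\mathrm P_{j+1})$ and $(\mathrm V_j)$ imply $V_{j+2}(n)\le(1+o(1))B_j^2$, and hence $(\mathrm V_{j+1})$.

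For $(\mathrm V_1)$ we use \cite[Lemma~C.3]{fm}: a deterministic two-state program explains less than $1/2$ of the variance of the number of ones in any finite string of independent fair bits, the variance being measured in absolute units. In our normalization, $V_2(n)<2$.

For $(\mathrm P_1)$, consider one step of a passage of width one. Let it be taken with probabilities $p_+$ and $p_-$ on the two inputs, and put $p=(p_++p_-)/2$. Its drift has absolute value
\[
\frac{|p_+-p_-|}{2p}\le\min\left\{1,\frac1p-1\right\}\le\log_2\frac1p,
\]
where the last inequality uses $y-1\le\log_2y$ on $[1,2]$. Drifts add and probabilities multiply along the passage, so $\alpha_1(n)\le1/\log2$.

We will use the following \emph{splitting rule}. Suppose a passage of probability $Q$ is partitioned into at most $N$ pieces of probabilities $Q_i$, each a concatenation of passages and single steps with specified endpoints. By the Markov property, within a piece the probabilities multiply and the drifts add. A single step has drift at most one in absolute value. The drift of the whole passage is the average of the drifts of the pieces with weights $Q_i/Q$, and
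\begin{equation}\label{eq:split}
\sum_i\frac{Q_i}Q\log\frac1{Q_i}\le\log\frac NQ.
\end{equation}

\subsection{Attrition and excursions}

The \emph{attrition} of a corridor on $[s,t]$ is
\[
Y(s,t)=-\log\max_{z\in\mathcal C_s}\sum_{z'\in\mathcal C_t}Q_{s,t}(z,z')\in[0,\infty].
\]
It does not decrease when the interval is enlarged. Whatever the earlier history, the probability of staying in the corridor on $[s,t]$ is at most $e^{-Y(s,t)}$. A particular passage can be much less likely than this. The next lemma shows that the extra improbability buys drift only at the rate of a narrower corridor.

\begin{lemma}[Attrition bound]\label{lem:attrition}
Assume $(\mathrm P_j)$. Every passage on $[s,t]$ in a corridor of width $j$ satisfies
\[
|\beta|\le\alpha_j(t-s)\,Y(s,t)+CL^{j-2}\log(n/Q).
\]
\end{lemma}

\begin{proof}
Write $Y=Y(s,t)$. If $j=1$, then $Q=e^{-Y}$ and the claim follows from \eqref{eq:alpha}.

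Let $j\ge2$. For $u\in[s,t]$, choose $\sigma_u\in\mathcal C_u$ with the largest probability of staying in the corridor until $t$. This probability is at least $e^{-Y}$. For $v\in[u,t]$, choose $\sigma_{u,v}$ to maximize $Q_{u,v}(\sigma_u,\cdot)$. Then $\sigma_{u,u}=\sigma_u$ and
\begin{equation}\label{eq:middle}
Q_{u,v}(\sigma_u,\sigma_{u,v})\ge e^{-Y}/j.
\end{equation}
The paths that never meet $(\sigma_u)$ form one passage of width $j-1$. For any other path, let $u$ be the first time with $Z_u=\sigma_u$, and let $v\ge u$ be the last time with $Z_v=\sigma_{u,v}$. Partition these paths by $u$, $v$, and the states at times $u-1$ and $v+1$ when those times lie in $[s,t]$.

Each piece consists of the passage in \eqref{eq:middle}, at most two single steps, and at most two passages of width $j-1$. The earlier of these avoids $(\sigma_{u'})_{u'<u}$, and the later avoids $(\sigma_{u,v'})_{v'>v}$. A piece of probability $Q_i$ therefore has drift at most
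\[
\alpha_j(t-s)\bigl(Y+\log(ej)\bigr)+2+\alpha_{j-1}(n)\bigl(2+\log(1/Q_i)\bigr)
\]
in absolute value. There are $O(n^2)$ pieces. Apply \eqref{eq:split}, together with $\alpha_j(n)=O(L^{j-1})$ and $\alpha_{j-1}(n)=O(L^{j-2})$.
\end{proof}

An \emph{excursion} is a maximal time interval $[s,t]$ on which the path lies in a given corridor. Its \emph{type} $\omega=(s,t,Z_s,Z_t)$ determines a passage, with probability $Q(\omega)$, drift $\beta(\omega)$ and attrition $Y(\omega)$. Let $p(\omega)\le Q(\omega)$ be the probability that an excursion of type $\omega$ occurs. Further conditioning on states before $s$ or after $t$ does not change its drift.

\begin{lemma}[Excursion bound]\label{lem:excursions}
Assume $(\mathrm P_j)$. For a corridor of width $j$ and every fixed $\varepsilon>0$,
\[
\sum_\omega p(\omega)\bigl(|\beta(\omega)|-(1+\varepsilon)B_j\bigr)_+=o(1).
\]
\end{lemma}

\begin{proof}
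There are $O(n^2)$ types, and $|\beta|\le n$. Types with $Q(\omega)<n^{-5}$ contribute $O(n^{-2})$, and we discard them.

Fix $\gamma\in(0,1)$. Put $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $Y(t_i,t)\ge\gamma L$. If there is none, put $t_{i+1}=n+1$ and stop. Block $i$ is $\{t_i,\ldots,t_{i+1}-1\}$. A passage of positive length inside one block has attrition below $\gamma L$.

Consider an excursion that starts in block $i$ and ends in block $i+k$. If $k\ge1$, the path stays in the corridor on $[t_{i+1},t_{i+k}]$, and only one excursion can contain $t_{i+1}$. Hence
\begin{equation}\label{eq:ik}
\sum_{\omega\text{ with indices }(i,k)}p(\omega)\le n^{-\gamma(k-1)},\qquad k\ge1.
\end{equation}
Likewise $Q(\omega)\le n^{-\gamma(k-1)}$, so $k\le1+5/\gamma$ for the remaining types.

Let $\ell\in[1,n]$ be the largest of $1$ and the numbers $t_{m+1}-1-t_m$ for $i\le m\le i+k$. Split the passage according to its states at times $t_m-1$ and $t_m$, for $i<m\le i+k$. There are at most $j^{2k}$ pieces, each made of $k$ single steps and $k+1$ passages inside blocks. Lemma~\ref{lem:attrition} and \eqref{eq:split} give
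\begin{equation}\label{eq:excursion-drift}
|\beta(\omega)|\le(k+1)\gamma L\,\alpha_j(\ell)+O_\gamma(L^{j-1}).
\end{equation}

Call $(i,k)$ \emph{rare} if $k\ge2$ and $\ell>n^{1-\gamma(k-2)}$. At most $2n^{\gamma(k-2)}$ blocks have more than $n^{1-\gamma(k-2)}$ elements. So for each $k$ there are at most $2(k+1)n^{\gamma(k-2)}$ rare pairs. By \eqref{eq:ik}, their types have total probability $O_\gamma(n^{-\gamma})$. Their drifts are $O_\gamma(L^j)$, so they contribute $o(1)$.

For every other pair, $(k+1)\gamma L\le L-\log\ell+3\gamma L$. By $(\mathrm P_j)$, we have $\alpha_j(\ell)\le B_{j-1}(\ell)+o(L^{j-1})$ uniformly in $1\le\ell\le n$. Now \eqref{eq:excursion-drift} and \eqref{eq:amgm} give
\[
|\beta(\omega)|\le B_j+3\gamma LB_{j-1}+o(L^j).
\]
For small $\gamma$ and large $n$, this is at most $(1+\varepsilon)B_j$.
\end{proof}

An excursion tied to a fixed time has only one chance to occur, and its drift is smaller by a factor of order $L$.

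\begin{lemma}[First and last excursions]\label{lem:ends}
Assume $(\mathrm P_j)$. There are constants $c,C>0$ with the following properties.
\begin{enumerate}
\item Let $\chi$ be the first time that the path is outside a corridor of width $j$, or the final time if there is none. Then
\[
\sum_{v,y}\bigl|\E[W_v;\chi=v,Z_v=y]\bigr|\le CL^{j-1}.
\]
\item Suppose there are at most $j+1$ live states at each time. Let $\sigma_u$ be live states with $\sigma_0=Z_0$ and $|\E(W_u\mid Z_u=\sigma_u)|\le R$ for $u\le t$. Then
\[
\E\bigl[\exp\{c(|\mu_t|-R)_+/L^{j-1}\};\,Z_t\text{ live}\bigr]\le C.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), let $\omega$ be the type of the excursion that starts at time zero. In (ii), stop the program at $t$, take the corridor of live states other than $\sigma_u$, and let $\omega$ be the type of the excursion that contains $t$. Put $\beta(\omega)=0$ if there is no such excursion.

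In either case the possible time intervals are nested. If $Y(\omega)\ge y$, the path stays in the corridor on the shortest of them that has attrition at least $y$. This has probability at most $e^{-y}$. There are at most $j^2(n+1)$ possible types, so $Q(\omega)\le n^{-1-y}$ with probability at most $2j^2e^{-y}$. By Lemma~\ref{lem:attrition},
\begin{equation}\label{eq:tail}
\Pp\bigl(|\beta(\omega)|>C'L^{j-1}(1+y)\bigr)\le(1+2j^2)e^{-y},\qquad y\ge0.
\end{equation}

In (i), the conditional mean of $W_\chi$ given $(\omega,\chi,Z_\chi)$ is within one of $\beta(\omega)$, and the claim follows. In (ii), an excursion starting at time $s$ is preceded by the state $\sigma_{s-1}$. By the Markov property, $|\E(W_t\mid\omega)|\le R+1+|\beta(\omega)|$. The type determines $Z_t$, and on $\{Z_t=\sigma_t\}$ we have $|\mu_t|\le R$. Jensen's inequality and \eqref{eq:tail} finish the proof.
\end{proof}

\subsection{Surviving mass and lost mass}

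For a killed program, write $P_t=\Pp(\zeta>t)$ and $\bar\mu_t=\E(W_t\mid\zeta>t)$. Let $\pi_t$ be the law of $Z_t$ given $\zeta>t$, as a row vector.

\begin{lemma}[Agreement among survivors]\label{lem:survivors}
If there are at most $k$ live states at each time and $P_t>0$, then
\[
\E\bigl[|\mu_t-\bar\mu_t|;\zeta>t\bigr]\le V_k(n)^{1/2}.
\]
Equivalently, the derivative at $\theta=0$ of $\Pp_\theta(Z_t\in\cdot\mid\zeta>t)$ has $\ell^1$ norm at most $V_k(n)^{1/2}/P_t$.
\end{lemma}

\begin{proof}
Let $T_u(\theta)$ be the substochastic matrix of step $u$ on the live states, and let $p_u(\theta)=p_{u-1}(\theta)T_u(\theta)$ be the vector of their probabilities. A dot denotes the derivative at $0$, and omitted arguments are $0$. Put $\Pi_u=I-\one\pi_u$ and $x_u=\dot p_u\Pi_u$. By \eqref{eq:score}, the left side of the asserted inequality is $\|x_t\|_1$, and $x_t/P_t$ is the derivative of the conditional law. Since $\pi_{u-1}T_u$ is a multiple of $\pi_u$, we have $\pi_{u-1}T_u\Pi_u=0$. Therefore
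\begin{equation}\label{eq:x}
x_u=x_{u-1}T_u\Pi_u+P_{u-1}\pi_{u-1}\dot T_u\Pi_u,\qquad x_0=0.
\end{equation}

Build a $k$-state program without killing as follows. At step $u$, use the true input with probability $P_{u-1}$ and a private fair sign otherwise. Instead of being killed, jump to a state drawn from $\pi_u$. Its transition matrix is
\[
T_u(P_{u-1}\theta)\Pi_u+\one\pi_u.
\]
At $\theta=0$ its law at time $u$ is $\pi_u$. The derivative of that law has coordinate sum zero, so it satisfies \eqref{eq:x} and equals $x_u$. By \eqref{eq:score} again, $\|x_t\|_1$ is the value of $\E|\mu_t|$ for the new program, which is at most $V_k(n)^{1/2}$.
\end{proof}

\begin{lemma}[Sensitivity of the killing time]\label{lem:loss}
Assume $(\mathrm P_j)$ and $(\mathrm V_j)$. If there are at most $j+1$ live states at each time and $f=\Pp(\zeta\le t)\le1/4$, then
\[
D:=\sum_{u\le t}\bigl|\E[W_u;\zeta=u]\bigr|\le(1+2f)fB_j+o(L^j).
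\]
\end{lemma}

\begin{proof}
Let $\sigma_u$ be a most likely live state at time $u\le t$. Its probability is at least $3/(4j+4)$. Optional stopping gives $\E W_{\zeta\wedge u}=0$. Together with Lemma~\ref{lem:survivors} and $(\mathrm V_j)$, this yields
\begin{equation}\label{eq:spine}
|\bar\mu_u|\le\frac D{1-f},\qquad
|\E(W_u\mid Z_u=\sigma_u)|\le\frac D{1-f}+O(L^{j-1}).
\end{equation}
The other live states form a corridor of width $j$. A killed path has a last visit to $(\sigma_u)$, since $Z_0=\sigma_0$. After that visit it is killed at once, or at the end of one excursion in this corridor.

Partition $\{\zeta\le t\}$ by the time $u$ of the last visit and the type $\omega$ of that excursion, with $\beta(\omega)=0$ if there is none. Each piece determines $\zeta$. On it, the mean of $W_\zeta$ is within two of $\E(W_u\mid Z_u=\sigma_u)+\beta(\omega)$. The pieces have total probability $f$, and the piece of type $\omega$ has probability at most $p(\omega)$. By \eqref{eq:spine} and Lemma~\ref{lem:excursions},
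\[
D\le\frac{fD}{1-f}+fB_j+o(L^j).
\]
Finally, $(1-f)/(1-2f)\le1+2f$ for $f\le1/4$.
\end{proof}

\subsection{Widening the corridor}

\begin{proof}[Proof that $(\mathrm P_j)$ and $(\mathrm V_j)$ imply $(\mathrm P_{j+1})$]
Fix $\eta\in(0,1/4]$ and put $\lambda=1/((1+4\eta)B_j)$. Start at any point of a corridor of width $j+1$, and kill the program when it leaves the corridor.

Let $v$ be a time with $P_v\ge1-\eta$. Lemma~\ref{lem:loss} and \eqref{eq:spine} give $\lambda|\bar\mu_v|\le\eta+o(1)$, because $(1+2\eta)/(1-\eta)\le1+4\eta$. Lemma~\ref{lem:survivors} gives $\E[\lambda|\mu_v-\bar\mu_v|;\zeta>v]=O(1/L)$. Lemma~\ref{lem:ends}(ii), with $R=O(L^j)$ from \eqref{eq:spine}, gives $\E[e^{2\lambda|\mu_v|};\zeta>v]=O(1)$. By uniform integrability,
\begin{equation}\label{eq:round}
\E\bigl[(e^{\lambda|\mu_v|}-e^\eta)_+;\zeta>v\bigr]=o(1).
\end{equation}
In particular, $\E[e^{\lambda|\mu_v|};\zeta>v]\le e$ for large $n$.

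Next let $u$ be the first time with $P_u<1-\eta$, if there is one. Since $\mu_u=\E(\mu_{u-1}+\xi_u\mid Z_u)$, Jensen's inequality and \eqref{eq:round} with $v=u-1$ give
\begin{equation}\label{eq:contract}
\E[e^{\lambda|\mu_u|};\zeta>u]
\le e^\lambda\,\E[e^{\lambda|\mu_{u-1}|};\zeta>u]
\le(1-\eta)e^\eta+o(1)\le1
\end{equation}
for large $n$. The threshold on $n$ depends only on $j$ and $\eta$.

For such $n$, we show by induction on the length that every passage of width $j+1$ and length at most $n$ satisfies $Qe^{\lambda|\beta|}\le e$. Consider the passage from $(s,z)$ to $(t,z')$, and start the killed program at $(s,z)$. If $P_t\ge1-\eta$, the claim follows from \eqref{eq:round}. Otherwise split at the time $u\in(s,t]$ above. By Jensen's inequality,
\[
Qe^{\lambda|\beta|}\le\sum_y
Q_{s,u}(z,y)e^{\lambda|\beta_{s,u}(z,y)|}\cdot
Q_{u,t}(y,z')e^{\lambda|\beta_{u,t}(y,z')|}.
\]
Each second factor is at most $e$ by induction, and the first factors sum to at most one by \eqref{eq:contract}. Thus $\alpha_{j+1}(n)\le(1+4\eta)B_j$ for large $n$, and $\eta$ is arbitrary.
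\end{proof}

\section{Proofs of the converses}\label{app:lanes}

In this appendix $K=j+2$ and $B=B_j(n)$.

\subsection{Two lanes}\label{app:two-lanes}

Consider a sequence of $K$-state programs with outputs $\Phi$, each a function of $Z_n$. Suppose that $\Phi$ takes values in a fixed finite set of at least two real numbers, each with probability at least $p_0>0$. Let $\phi_-$ and $\phi_+$ be the smallest and largest values, and put $g=\phi_+-\phi_-$. Constants in $O(\eta)$ below may depend on this set, but not on $\eta$ or $n$.

Let
\[
I(u)=\E\Bigl[1-\max_\phi\Pp(\Phi=\phi\mid Z_u)\Bigr]
\]
be the least error probability in guessing $\Phi$ from $Z_u$. Then $I(0)\ge p_0$ and $I(n)=0$. Fix $\eta\in(0,1/8]$, and let $s<n$ be the last time with
\begin{equation}\label{eq:s}
I(s)>\eta p_0/2.
\end{equation}
For $u>s$, the best guess equals any given value with probability at least $p_0/2$, and it is wrong with probability at most $\eta p_0/2$. Hence there are states $a_u\ne b_u$ with
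\begin{equation}\label{eq:lanes}
\Pp(\Phi\ne\phi_-\mid Z_u=a_u)\le\eta,\qquad
\Pp(\Phi\ne\phi_+\mid Z_u=b_u)\le\eta,\qquad s<u\le n.
\end{equation}
We call $(a_u)$ and $(b_u)$ the \emph{lanes}. The remaining states form a corridor of width $j$.

Start from a point of one lane, and say that the path \emph{crosses} if it later visits the other. By \eqref{eq:lanes}, the crossing probability $f$ satisfies $f(1-\eta)\le\eta$, so $f\le2\eta$. Given a crossing, $\Phi$ has the value of the other lane except with probability $\eta$. Given no crossing, it has the value of the starting lane except with probability $2\eta$. Killing the program when it crosses leaves $j+1$ live states, so Lemmas~\ref{lem:survivors} and~\ref{lem:loss} apply.

\subsection{The variance}\label{app:variance}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:gain}]
Assume $(\mathrm P_{j+1})$ and $(\mathrm V_j)$, and put $R_n=V_K(n)^{1/2}$. In any $K$-state program, a most likely state at time $u\le n$ has conditional mean at most $\sqrt KR_n$ in absolute value. Lemma~\ref{lem:ends}(ii), at width $j+1$, therefore gives
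\begin{equation}\label{eq:exp}
\E\exp\{c|\mu_t|/(R_n+L^j)\}\le C,\qquad t\le n.
\end{equation}

Suppose that $B/R_n\to\kappa<1$ along a subsequence, and take optimal programs. Pass to a further subsequence on which the probability of each final state converges, and on which $\mu_n/R_n$ converges at each state with positive limiting probability. Let $\Phi$ take the limiting value at those states, and any one of those values at the others. By \eqref{eq:exp}, the variables $\mu_n^2/R_n^2$ are uniformly integrable. Hence
\begin{equation}\label{eq:normalized}
\Var\Phi\to1,\qquad \E[W_n\Phi]=(1+o(1))R_n.
\end{equation}
A variable with range $g$ has variance at most $g^2/4$, so $g\ge2$. Construct the lanes for $\Phi$, and put
\[
H_u(z)=\E(\Phi\mid Z_u=z),\qquad
D_u(z)=\E\bigl((W_n-W_u)\Phi\mid Z_u=z\bigr).
\]

\smallskip\noindent\emph{Starting on a lane.}
Start from $(u,a_u)$; the other lane is symmetric. Let $\zeta$ be the crossing time, and let $\bar\phi$ be the mean of $\Phi$ given no crossing. By the Markov property and $\E(W_{\zeta\wedge n}-W_u)=0$,
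\begin{align*}
D_u(a_u)={}&\E[(W_n-W_u)(\Phi-\bar\phi);\zeta>n]\\
&+\sum_{v\le n}\bigl(H_v(b_v)-\bar\phi\bigr)\,\E[W_v-W_u;\zeta=v]
+\E[D_\zeta(b_\zeta);\zeta\le n].
\end{align*}
The first term is $O(L^{j-1})$ by Lemma~\ref{lem:survivors}. In the second, $|H_v(b_v)-\bar\phi|\le g$ and Lemma~\ref{lem:loss} applies. If $D^*$ is the maximum of $|D_v(z)|$ over both lanes, then
\[
|D_u(a_u)|\le(1+4\eta)gfB+fD^*+o(B).
\]
Since $f\le2\eta$ at every lane point, taking the maximum gives $D^*\le O(\eta)B+o(B)$. Substituting back gives $|D_u(a_u)|\le(1+O(\eta))gfB+o(B)$.

The means of $\Phi$ with and without a crossing differ by $g-O(\eta)$. So $\Var(\Phi\mid Z_u=a_u)\ge(1-O(\eta))g^2f$. As $g\ge2$, we obtain, for small $\eta$ and $z$ on either lane,
\begin{equation}\label{eq:local}
|D_u(z)|\le(1+O(\eta))\frac B2\Var(\Phi\mid Z_u=z)+o(B).
\end{equation}

\smallskip\noindent\emph{Starting elsewhere.}
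From any state $z$ at time $s+1$, let $\chi$ be the first time on a lane, or $n$ if there is none. Then
\[
D_{s+1}(z)=\E[(W_\chi-W_{s+1})H_\chi(Z_\chi)]+\E D_\chi(Z_\chi).
\]
The first term is $O(L^{j-1})$ by Lemma~\ref{lem:ends}(i). Also $D_n=0$, and $\E\Var(\Phi\mid\chi,Z_\chi)\le\Var(\Phi\mid Z_{s+1}=z)$. So \eqref{eq:local} holds for every state at time $s+1$.

\smallskip\noindent\emph{Balancing new and old information.}
Put $\Delta=\E\Var(\Phi\mid Z_s)$. The values of $\Phi$ lie in a fixed finite set, so \eqref{eq:s} keeps $\Delta$ bounded away from zero for fixed $\eta$. By the Markov property, $\E\Var(\Phi\mid Z_{s+1})\le\Delta$. Averaging \eqref{eq:local} gives
\[
\E[(W_n-W_{s+1})\Phi]\le(1+O(\eta))B\Delta/2+o(B).
\]
Step $s+1$ contributes $O(1)$. For the earlier inputs, the Cauchy--Schwarz inequality gives
\[
\E[W_s\Phi]=\E[\mu_sH_s(Z_s)]\le R_n\sqrt{\Var\Phi-\Delta}\le R_n\bigl(1-\Delta/2+o(1)\bigr).
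\]
Adding these bounds and using \eqref{eq:normalized} yields $R_n\Delta\le(1+O(\eta))B\Delta+o(R_n)$. Hence $1\le(1+O(\eta))\kappa$, which is false for small $\eta$.

Thus $V_{j+2}(n)\le(1+o(1))B_j^2$. This closes the induction and proves Theorem~\ref{thm:passage}. With \eqref{eq:first-query} and Appendix~\ref{app:construction}, it also proves Theorem~\ref{thm:gain}.
\end{proof}

\subsection{The advantage}

All the lemmas now hold unconditionally. By \eqref{eq:score} and \eqref{eq:shift}, their derivative bounds hold throughout $|\theta|\le\theta_n$, up to a factor $1+o(1)$. Subscripts $+$ and $-$ on probabilities and expectations refer to $\theta=\pm\theta_n$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:test}]
Let $\rho_n$ be the infimum, over $K$-state programs, of the Hellinger affinity
\[
\sum_z\sqrt{\Pp_+(Z_n=z)\,\Pp_-(Z_n=z)}.
\]
Since $A_K(n,\theta_n)\le\sqrt{1-\rho_n^2}$, it suffices to show that $\liminf\rho_n\ge\sech\tau$.

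\smallskip\noindent\emph{Contiguity.}
Let $p(\theta)$ be the probability that a $K$-state program, started anywhere, is in a given set at a given time. We now know that $R_n=O(L^j)$. By \eqref{eq:exp} and Jensen's inequality, $|p'|\le CL^jp\log(e/p)$. Unless $p$ vanishes identically, $\log\log(e/p)$ therefore varies by $O(1)$ on $[-\theta_n,\theta_n]$. A probability that is small at one bias in this interval is uniformly small at all of them.

\smallskip\noindent\emph{The limiting likelihood ratio.}
Suppose that $\rho_n\to\rho<\sech\tau$ along a subsequence, and take programs whose affinities tend to $\rho$. We may assume that their final laws converge to $\nu^+$ and $\nu^-$. By contiguity these have the same support, so $\rho>0$. On the support put $\Phi=\frac12\log(\nu^+/\nu^-)$, and elsewhere give $\Phi$ one of these values. Then
\begin{equation}\label{eq:affinity}
\E_+e^{-\Phi}\to\rho,\qquad \E_-e^{\Phi}\to\rho.
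\end{equation}
Under the probability vector $\sqrt{\nu^+\nu^-}/\rho$, both $e^\Phi$ and $e^{-\Phi}$ have mean $1/\rho$. Let $g$ be the range of $\Phi$ and $\phi_0$ the midpoint of that range. Averaging $\cosh(\Phi-\phi_0)\le\cosh(g/2)$ gives $1/\rho\le\cosh(g/2)$. Hence $g>2\tau$.

Construct the lanes under $\Pp_+$, with a parameter $\eta'$ in place of $\eta$. Given $\eta$, contiguity lets us choose $\eta'$ so that \eqref{eq:lanes} holds with $\eta$ for all $|\theta|\le\theta_n$. Put
\[
G_u(z)=\sqrt{\E_+(e^{-\Phi}\mid Z_u=z)\,\E_-(e^{\Phi}\mid Z_u=z)},\qquad
p_u^\pm(z)=\Pp_\pm(Z_u=z).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:affinity}, $\sum_z\sqrt{p_u^+(z)p_u^-(z)}\,G_u(z)\le\rho+o(1)$. A program may idle after time $u$, so $\sum_z\sqrt{p_u^+(z)p_u^-(z)}\ge\rho_n$. Therefore, uniformly in $u$,
\begin{equation}\label{eq:extremal}
\sum_z\sqrt{p_u^+(z)p_u^-(z)}\,\bigl(G_u(z)-1\bigr)\le o(1).
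\end{equation}

\smallskip\noindent\emph{Crossings lose information.}
Start from $(u,a_u)$, and let $f(\theta)\le2\eta$ be the crossing probability. Lemma~\ref{lem:loss} gives $|f'|\le(1+4\eta)fB+o(B)$. By Gr\"onwall's inequality, the values $f_\pm=f(\pm\theta_n)$ satisfy
\begin{equation}\label{eq:gronwall}
f_\pm\le e^{2\tau(1+4\eta)}f_\mp+o(1).
\end{equation}
By Lemma~\ref{lem:survivors}, the laws of $\Phi$ given no crossing under $\Pp_+$ and $\Pp_-$ differ by $O(\theta_nL^{j-1})=o(1)$. Under either law, the means of $e^{\Phi}$ and $e^{-\Phi}$ have product at least one, and they equal $e^{\pm\phi_-}(1+O(\eta))$. Given a crossing, the corresponding means are $e^{\pm\phi_+}(1+O(\eta))$. Consequently
\begin{align*}
G_u(a_u)^2
&\ge\bigl(1-f_+(1-e^{-g}+O(\eta))\bigr)\bigl(1+f_-(e^g-1+O(\eta))\bigr)-o(1)\\
&\ge1+(e^g-1)(f_--e^{-g}f_+)-O(\eta)(f_++f_-)-o(1).
\end{align*}
On the other lane the same bound holds with $f_+$ and $f_-$ exchanged. Since $g>2\tau$, we may fix $\eta$ so small that \eqref{eq:gronwall} gives
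\begin{equation}\label{eq:G}
G_u(z)\ge1+c_1f_+-o(1)
\end{equation}
on both lanes, with a constant $c_1>0$.

From any state $z$ at time $s+1$, stop at the time $\chi$ of Appendix~\ref{app:variance}. By Lemma~\ref{lem:ends}(i), the laws of $(\chi,Z_\chi)$ under $\Pp_+$ and $\Pp_-$ differ by $o(1)$ in total variation. The Cauchy--Schwarz inequality, \eqref{eq:G} and $G_n=1$ give
\[
G_{s+1}(z)\ge\E_+G_\chi(Z_\chi)-o(1)\ge1+c_1F(z)-o(1),
\]
where $F(z)$ is the probability under $\Pp_+$ of visiting both lanes from $(s+1,z)$.

\smallskip\noindent\emph{The contradiction.}
Pass to a subsequence on which $p_s^\pm$, $p_{s+1}^\pm$ and the conditional laws of $\Phi$ at these two times converge. Call a state \emph{occupied} if its limiting probability is positive; by contiguity this does not depend on the sign. By \eqref{eq:extremal}, $F(z)\to0$ for every occupied state at time $s+1$. By \eqref{eq:gronwall}, the probability of visiting both lanes also vanishes under $\Pp_-$.

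The law of $(\chi,Z_\chi)$ and the law of $\Phi$ given no crossing each change by $o(1)$ with the sign. So the two limiting laws of $\Phi$ agree at every occupied state at time $s+1$. The transition matrices of step $s+1$ under the two signs differ by $O(\theta_n)$. An occupied state leads to an unoccupied one with vanishing probability. Hence the two limiting laws of $\Phi$ also agree at every occupied state $z$ at time $s$. Call the common law $q_z$.

The limit of $G_s(z)^2$ is the product of the means of $e^\Phi$ and $e^{-\Phi}$ under $q_z$. It is at least one, with equality only if $q_z$ is a point mass. By \eqref{eq:extremal} at time $s$, every $q_z$ is a point mass. Then $I(s)\to0$, contrary to $I(s)>\eta'p_0/2$.
\end{proof}

\end{document}
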